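# The Critical Restoring Force for Particle Advection in Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Particle advection describes the motion in a video by letting a grid of particles follow the optical flow. To process long turbulent sequences without gaps or discontinuities, Oreifej, Li, and Shah tie each particle to its starting pixel by a linear restoring force. Such a force confines every particle, but it need not hold neighbours together. We ask when it does, for smooth, spatially stationary flows which are independent from frame to frame and have exponential moments. For centered Gaussian flows, the distortion of the grid stays bounded in probability if and only if a Lyapunov exponent is negative. In the isotropic case this gives an explicit critical stiffness. A stiffer force produces an infinitely smooth particle sheet, even when the mean stretch at one pixel is infinite, whereas a weaker force tears the sheet. For non-Gaussian flows, contraction of lengths and areas in the first moment suffices, and no smaller moment of the lengths does.

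**Index Terms**—Particle Advection, Restoring Force, Turbulence, Lyapunov Exponent, Random Maps.

## 1 INTRODUCTION

Particles which follow the optical flow of a turbulent video wander away from their pixels. The grid develops holes and must be reinitialized, which breaks the trajectories. In [1], this difficulty is met by pulling each particle towards its original location $a\in\mathbb R^2$, which we call its *anchor*. With Euler's method, as in [1], the update is

$$x_n=x_{n-1}+u_n(x_{n-1})-\frac{x_{n-1}-a}{s},\tag{1}$$

where $u_n$ is the flow at frame $n$ and $s>1$ is a scaling factor. (We take the sign of the force from its verbal description in [1].) The value $s=125$ is chosen there empirically.

Let $\Phi_{m,n}(x,a)$ be the position at frame $n$ of a particle with anchor $a$ which is at $x$ at frame $m$. Write $X_{m,n}(a)=\Phi_{m,n}(a,a)$, and call $X_n=X_{0,n}$ the *particle sheet*. We say that the sheet has *bounded distortion* if, for every closed disc $K$,

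$$\lim_{L\to\infty}\ \sup_{n\ge0}\ \mathbb P\Big(\sup_{K}\|DX_n\|>L\Big)=0.\tag{2}$$

In this paper, we ask for which $s$ property (2) holds. The difficulty lies in the supremum over $K$. Each anchor defines a different dynamical system, all the systems share one noise, and a single exceptional anchor can tear the sheet.

We make three contributions, under the random flow model of Section 3.1. First, we give a necessary condition and a sufficient condition for (2). The sufficient one controls all derivatives of the sheet, and shows that no anchor forgets its initial position at a slower exponential rate than a typical one. Second, we show that the two conditions coincide for centered Gaussian flows, and we compute the critical $s$ in the isotropic case. Third, we find the smallest moment order of the stretching which guarantees (2) for general flows that contract areas in the mean.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 applies them to the choice of $s$, and Section 5 concludes. The proofs are in the appendix.

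## 2 RELATED WORK

Particle advection was used for crowd analysis in [2]. In [3], coverage of the frame is maintained by adding and removing particles. The restoring force was proposed in [1] and supported by experiments. We know of no analysis of the resulting sheet.

The closest model in probability is the isotropic Ornstein–Uhlenbeck flow [4], an isotropic Brownian flow [5] in which all particles are pulled towards one common anchor. Its Lyapunov exponents are computed in [4], and its weak synchronization is studied in [6]. The supremum of the derivative over a bounded set is bounded in [7], at an exponential rate far from the Lyapunov exponent. Flandoli, Gess, and Scheutzow [8] showed that local stability, a transitivity condition, and a positive chance of contracting large sets reduce a random attractor to a point. Our Lemma 2 follows their idea. Local contraction conditions for iterated random maps appear in [9]. These works treat one system at a time.

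At a single anchor, the derivative of the sheet obeys a random affine recursion. Its stationarity and heavy tails are classical [10], [11]. The same competition between a spring and a Lyapunov exponent governs the stretching of polymers [12]. However, Sobolev embedding needs a moment of order greater than two to turn such pointwise information into continuity in the plane.

Dependence on a parameter is studied in [13], [14], assuming that *global* Lipschitz constants contract on average. We borrow from [14] the device of enlarging one parameter value to a small neighbourhood. Their assumption is unavailable here, since a nonconstant Gaussian flow with decaying correlations has an unbounded gradient. Exceptional parameters are also a real obstacle: for the families of random matrix products in [15], they are almost surely dense.

Our results hold simultaneously for all anchors in a disc and need no global Lipschitz bound. They lower the moment order from above two to one for flows that contract areas in the mean, and to a logarithmic moment for centered Gaussian flows. Both are optimal.

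## 3 PROPOSED APPROACH

### 3.1 Turbulence Model

Let $B_r$ be the closed disc of radius $r$ about the origin. Throughout the paper, we assume the following.

1) The flows $u_n$, $n\in\mathbb Z$, are independent copies of a random $C^\infty$ vector field $u=(u^1,u^2)$ on $\mathbb R^2$.
2) The law of $u$ is invariant under translations.
3) $\mathbb E\exp(t\|u\|_{C^k(B_1)})<\infty$ for all $t$ and $k$.

For smooth Gaussian fields, the third assumption follows from Fernique's theorem. Set

$$\theta=1-1/s,\qquad M=\theta I+Du(0),\qquad \Pi_n=M_n\cdots M_1,$$

where the $M_i$ are independent copies of $M$. The Lyapunov exponent is

$$\lambda=\lim_{n}\tfrac1n\mathbb E\log\|\Pi_n\|=\inf_n\tfrac1n\mathbb E\log\|\Pi_n\|\in[-\infty,\infty).$$

By the Furstenberg–Kesten theorem, it is also the almost sure limit of $\frac1n\log\|\Pi_n\|$.

### 3.2 Regularity of the Particle Sheet

We call the sheet *regular* if $\lambda<0$ and there is a stationary sequence of random $C^\infty$ maps $\bar X_n$ solving (1) such that, for every closed disc $K$ and every $k$,

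$$\sup_{n\ge 0}\mathbb E\|X_n\|_{C^k(K)}^q<\infty\quad\text{for some }q>0,\tag{3}$$

$$\limsup_{n}\tfrac1n\log\|X_n-\bar X_n\|_{C^k(K)}\le\lambda\quad\text{a.s.},\tag{4}$$

$$\lim_{n}\tfrac1n\log\sup_{x,a\in K}\|D_x\Phi_{0,n}(x,a)\|=\lambda\quad\text{a.s.}\tag{5}$$

By (3), a regular sheet has bounded distortion. We say that the motion *can squeeze discs* if for all $r,\varepsilon>0$ there is an $n$ with

$$\mathbb P\big(\operatorname{diam}\Phi_{0,n}(B_r,0)<\varepsilon\big)>0.$$

This condition involves only one anchor, and the probability may be arbitrarily small.

**Theorem 1:**

(a) Bounded distortion implies $\lambda<0$.

(b) If $\lambda<0$ and the motion can squeeze discs, then the sheet is regular.

(c) Bounded distortion excludes gaps. For every closed disc $K$, the probability that some point of $K$ is farther than $Lh$ from $X_n(h\mathbb Z^2)$ tends to zero as $L\to\infty$, uniformly in $n$ and $0<h\le1$.

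### 3.3 The Critical Restoring Force

We call a centered Gaussian flow *isotropic* if $O^Tu(O\,\cdot)$ has the law of $u$ for every orthogonal $O$, and the variances

$$\beta_L=\mathbb E(\partial_1u^1)^2,\qquad\beta_N=\mathbb E(\partial_1u^2)^2$$

are positive. For a unit vector $e$, the vector $Me$ is then Gaussian with mean $\theta e$. Its components along and across $e$ are independent by reflection symmetry, with variances $\beta_L$ and $\beta_N$. Hence $\log|\Pi_ne|$ is a random walk, and

$$\lambda(s)=\tfrac12\,\mathbb E\log\Big[\big(1-\tfrac1s+\sqrt{\beta_L}\,\nu_1\big)^2+\beta_N\nu_2^2\Big],\tag{6}$$

with independent standard normal $\nu_1,\nu_2$. This function is continuous. It is strictly increasing, because $|\theta+\sqrt{\beta_L}\nu_1|$ is strictly stochastically increasing in $\theta\ge0$. Define

$$s_*=\inf\{s>1:\lambda(s)\ge0\}\in[1,\infty].$$

The *lifetime* $T_h$ of the grid $h\mathbb Z^2\cap[0,1]^2$ is the first frame at which the particles of two adjacent anchors are more than a unit distance apart.

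**Theorem 2:** For a centered Gaussian flow, bounded distortion, regularity, and $\lambda<0$ are equivalent. If the flow is also isotropic, they hold exactly when $s<s_*$, and the following statements are true.

(a) If $s<s_*$, then $\mathbb P(T_h\le h^{-\gamma})\to0$ as $h\to0$, for some $\gamma>0$.

(b) If $s\ge s_*$, then $\mathbb P(T_h\le h^{-\gamma})\to1$ as $h\to0$, for every $\gamma>0$.

(c) If $s>s_*$, there are $C,q>0$ such that, for all $a$, all sufficiently small $v\ne0$, all $n\ge C\log(1/|v|)$, and all $\varepsilon>0$,
$$\mathbb P\big(|X_n(a+v)-X_n(a)|\le\varepsilon\big)\le C\varepsilon^q.$$

(d) If $1<s_*<\infty$ and $t>0$, then $\mathbb E\|D\bar X_0(a)\|^t=\infty$ for all $a$ and all $s<s_*$ sufficiently close to $s_*$.

Part (c) says that a weak force lets two particles separate to a distance of order one, however close their anchors are. Part (d) shows that the smoothness just below $s_*$ cannot be obtained from a pointwise moment bound of any fixed order on the derivative.

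### 3.4 Non-Gaussian Turbulence

A centered Gaussian flow is occasionally calm on a whole disc, and the force then squeezes that disc. Other flows may never be calm.

**Theorem 3:**

(a) If $\mathbb E\|\Pi_N\|<1$ for some $N$, and $\mathbb E|\det M|<1$, then the sheet is regular. The second condition is automatic when $\det M\ge0$ almost surely.

(b) For every $s>1$ and $t\in(0,1)$, there is a bounded flow satisfying 1)–3) with $\mathbb E\|M\|^t<1$ and $\det M=\theta^2$, whose sheet tears. Namely, for every realization and every $n$, some two anchors in $[0,1]\times\{0\}$ satisfy $|a-a'|\le2^{-n}$ and $|X_n(a)-X_n(a')|\ge1$.

The flow in (b) has $\lambda<0$ by Jensen's inequality. Thus the squeezing condition cannot be dropped from Theorem 1(b).

## 4 DETERMINING THE SCALING FACTOR

### 4.1 Weak Isotropic Turbulence

Let $\beta=\beta_L+\beta_N\to0$ and $s\ge2$. Formula (6) reads $\lambda=\log\theta+\mathbb E\log|1+\omega|$, with $\omega=(\sqrt{\beta_L}\nu_1+i\sqrt{\beta_N}\nu_2)/\theta$. We expand the logarithm on $\{|\omega|\le1/2\}$, where the odd powers have mean zero. The complement contributes an exponentially small amount, by Cauchy–Schwarz and (12) below. Therefore

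$$\lambda=\log\theta+\frac{\beta_N-\beta_L}{2\theta^2}+O(\beta^2),$$

in agreement with the continuous-time exponent in [4]. Stationarity and isotropy give $\mathbb E(\operatorname{curl}u)^2=3\beta_N-\beta_L$ and $\mathbb E(\operatorname{div}u)^2=3\beta_L-\beta_N$. Consequently,

$$\frac1{s_*}=\frac18\max\big\{0,\ \mathbb E(\operatorname{curl}u)^2-\mathbb E(\operatorname{div}u)^2\big\}+O(\beta^2).\tag{7}$$

For a divergence-free flow, $s=125$ thus becomes critical at a root mean square curl of about $0.25$ per frame. For a sufficiently weak curl-free flow, every $s>1$ gives a regular sheet.

### 4.2 Discussion of the Model

The confidence map of [1] fits a Gaussian to the positions of each particle. For Gaussian flows in our model, (8) below shows that each position is exactly Gaussian, with bounded variance, on both sides of $s_*$. The transition is therefore invisible in the statistics of one particle. Also, [1] sets $s$ to half the frame width, whereas $s_*$ depends only on the flow gradients.

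Independence between frames is an idealization, and we have not tested (7) on recorded video.

## 5 CONCLUSION AND FUTURE WORK

For independent, smooth, stationary, centered Gaussian flows, we determined exactly when a restoring force keeps the distortion of the particle sheet bounded. For non-Gaussian flows which contract areas in the mean, we found the optimal moment order.

Two questions remain open. The first is the extension to flows which are correlated in time. The second concerns $s=s_*$, where the distortion is unbounded but we do not know whether a weaker modulus of continuity survives.

## 6 APPENDIX

We first fix notation. Each theorem is then derived from lemmas, whose proofs are given at the end.

### 6.1 Preliminaries

A family of nonnegative random variables $(Z_j)$ is *tame* if $\sup_j\mathbb EZ_j^q<\infty$ for some $q>0$. Finite sums, products, and positive powers of tame families are tame. So are sums with geometrically decreasing weights, since $x^q$ is subadditive for $q\le1$. We also use the following fact, obtained by truncating $\xi$ from below and differentiating at $q=0$.

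**(F)** If $\mathbb E\xi\in[-\infty,0)$ and $\mathbb Ee^{t\xi}<\infty$ for some $t>0$, then $\mathbb Ee^{q\xi}<1$ for all small $q>0$.

*The moving frame.* Fix an anchor $a_0$. Let $z_n=X_n(a_0)$ and $w_n(y)=u_n(z_{n-1}+y)$. Since $z_{n-1}$ depends only on earlier frames, $w_1,w_2,\dots$ are independent copies of $u$, and

$$z_n-a_0=\sum_{j=1}^n\theta^{n-j}w_j(0).\tag{8}$$

Put $g_n(y)=\theta y+w_n(y)-w_n(0)$ and $M_n=Dg_n(0)$. A particle with anchor $a_0+v$ which is at $z_j+y$ at frame $j$ is at $z_n+G_{j,n}(y,v)$ at frame $n$, where

$$G_{j,j}=y,\qquad G_{j,n}=g_n(G_{j,n-1})+v/s.$$

The law of these maps does not depend on $a_0$, and $G_{j,n}(0,0)=0$. Define

$$\Lambda_{j,n}(r,\eta)=\sup\{\|D_yG_{j,n}(y,v)\|:|y|\le r,\ |v|\le\eta\}.$$

*Enclosing discs.* Let $U(r)=\sup_{B_r}(|u|+\|Du\|)$. Covering $B_r$ by unit discs gives $\mathbb Ee^{3U(r)}\le C(1+r)^2$. Hence every sufficiently large $\rho\ge1$ satisfies

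$$e^{2+\theta r}\,\mathbb Ee^{3U(r)}\le e^r\qquad\text{for all }r\ge\rho.\tag{9}$$

Fix such a $\rho$. Set $r_0=\rho$ and

$$U_n=\sup_{B_{r_{n-1}}}(|w_n|+\|Dw_n\|),\qquad\tilde r_n=\theta r_{n-1}+1+2U_n,\qquad r_n=\max(\rho,\tilde r_n).$$

For $|v|\le1$, the map $g_n+v/s$ sends $B_{r_{n-1}}$ into $B_{r_n}$, and its derivative there has norm at most $1+U_n$.

Let $\Sigma_{j,n}=\sum_{j<i\le n}(1+U_i)$, and let $j^+$ be the first $n>j$ with $r_n=\rho$. The times $\tau_0=0$, $\tau_{i+1}=\tau_i^+$, which are finite by Lemma 1, cut the sequence $(w_n)$ into independent and identically distributed *cycles*.

### 6.2 Proof of Theorem 1

**Lemma 1:** For every $j\ge0$, the time $j^+$ is almost surely finite, $\mathbb Ee^{r_j}\le2e^\rho$, and $\mathbb E\exp\Sigma_{j,j^+}\le2e^\rho$.

**Lemma 2:** If $\lambda<0$ and the motion can squeeze discs, then $\limsup_n\frac1n\log\Lambda_{0,n}(\rho,0)\le\lambda$ almost surely.

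**Lemma 3:** Under the hypotheses of Lemma 2, for each $\mu\in(\lambda,0)$ there is an $\eta\in(0,1]$, independent of $a_0$, such that the family

$$\Xi_j=\sup_{n\ge j}e^{-\mu(n-j)}\Lambda_{j,n}(r_j,\eta),\qquad j\ge0,$$

is tame.

*Part (a).* We use the theorem of Bougerol and Picard [11]. Consider a recursion $Z_n=A_nZ_{n-1}+b_n$ with i.i.d. coefficients having finite $\log^+$ moments, and with no proper almost surely invariant affine subspace. If it has a stationary law, then the Lyapunov exponent of $(A_n)$ is negative.

For a basis vector $e$, the chain $Z_n=DX_n(a_0)e$ satisfies $Z_0=e$ and $Z_n=M_nZ_{n-1}+(1-\theta)e$. Let $H$ be an almost surely invariant affine subspace of least dimension. Stationarity of $u$ gives $\mathbb EM=\theta I$. Thus $H$ is invariant under $z\mapsto\theta z+(1-\theta)e$, and so it contains $e$. Writing $H=e+V_e$, we have $MV_e\subset V_e$ and $(M-\theta I)e\in V_e$ almost surely.

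The chain is Feller, stays in $H$, and is tight by (2). It therefore has a stationary law on $H$. By the quoted theorem, either $V_e=\{0\}$ or the exponent of $M$ on $V_e$ is negative. The same then holds on $V=V_{e_1}+V_{e_2}$. By (F) and submultiplicativity, $\mathbb E\|\Pi_n|_V\|^q$ decays exponentially for some $q\in(0,1]$. Finally, $M-\theta I$ has range in $V$, and

$$\Pi_n=\theta^nI+\sum_{j=1}^n\theta^{j-1}M_n\cdots M_{j+1}(M_j-\theta I).$$

Hence $\mathbb E\|\Pi_n\|^q$ decays exponentially, and $\lambda<0$.

*Part (b).* Take $\rho\ge\operatorname{diam}K$ and $\mu\in(\lambda,0)$. Cover $K$ by finitely many discs $a_0+B_\eta$ with $a_0\in K$. Lemma 3 with $j=0$ bounds the upper limit in (5) by $\mu$. The choice $x=a=a_0$ bounds the lower limit by $\lambda$. Letting $\mu\downarrow\lambda$ proves (5).

For (3), put $Y_n(v)=G_{0,n}(v,v)=X_n(a_0+v)-z_n$ for $|v|\le\eta$. Since $|Y_n|\le r_n$, Lemma 1 and (8) settle the case $k=0$. For $k\ge1$, the chain rule gives

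$$D^kY_n=Dg_n(Y_{n-1})\,D^kY_{n-1}+P_n.$$

Here $P_n$ is a fixed polynomial in the derivatives $D^iw_n(Y_{n-1})$, $i\le k$, and $D^iY_{n-1}$, $1\le i<k$. The suprema of the former have mean at most $C\,\mathbb E(1+r_{n-1})^2$, and those of the latter are tame by induction on $k$. Set $P_0=D^kY_0$. Since $Dg_n(Y_{n-1})\cdots Dg_{j+1}(Y_j)=D_yG_{j,n}(Y_j,v)$, iteration yields

$$\sup_{B_\eta}\|D^kY_n\|\le\sum_{j=0}^ne^{\mu(n-j)}\,\Xi_j\sup_{B_\eta}\|P_j\|.$$

The right side is tame, which proves (3).

For (4), let $\Delta_n=X_{0,n}-X_{1,n}$. At frame 1, the two particles with anchor $a_0+v$ have relative positions $Y_1(v)$ and $v-w_1(0)$. Both lie in $B_{r_1}$, so

$$|\Delta_n|\le2r_1\Xi_1e^{\mu(n-1)}\quad\text{on }a_0+B_\eta.$$

Combine this with (3) and the interpolation inequality

$$\|\Delta_n\|_{C^k(K)}\le C\|\Delta_n\|_{C^0(K)}^{1-k/l}\|\Delta_n\|_{C^l(K)}^{k/l}.$$

As $l$ and $\mu$ are arbitrary, $e^{-\mu n}\|\Delta_n\|_{C^k(K)}$ is tame for every $\mu\in(\lambda,0)$.

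Now $X_{m-1,n}-X_{m,n}$ has the law of $\Delta_{n-m+1}$. Summing over $m$ shows that $\bar X_n=\lim_{m\to-\infty}X_{m,n}$ exists almost surely in every $C^k(K)$, and that $e^{-\mu n}\|X_n-\bar X_n\|_{C^k(K)}$ is tame. The limit is stationary, solves (1), and depends only on the frames up to $n$. Markov's inequality and the Borel–Cantelli lemma give (4).

*Part (c).* On $a_0+B_1$ we have $|X_n(a)-a|\le r_n+1+|z_n-a_0|$. The third moment of this bound is bounded uniformly in $n$ and $a_0$. A union bound gives $\sup_{B_R}|X_n(a)-a|\le R/2$ with probability at least $1-C/R$.

On this event, for each $x\in B_{R/2}$, the map $a\mapsto x+a-X_n(a)$ sends $B_R$ into itself. Brouwer's theorem gives $a\in B_R$ with $X_n(a)=x$. The grid anchor nearest to $a$ is carried within $h\sup_{B_{R+1}}\|DX_n\|$ of $x$. Choose $R$ large, and then apply (2). ∎

### 6.3 Proof of Theorem 2

A centered Gaussian measure on $C^1(B_r)$ gives positive mass to every neighbourhood of zero. With positive probability, therefore, $\sup_{B_r}\|Dw_i\|\le(1-\theta)/2$ for all $i\le n$. On this event $|G_{0,n}(y,0)|\le((1+\theta)/2)^nr$ on $B_r$. Hence the motion can squeeze discs, and Theorem 1 gives the equivalences.

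Now assume isotropy. The separation of two particles whose anchors differ by $v$ is the Markov chain

$$Y_n=g_n(Y_{n-1})+b,\qquad b=v/s.$$

We allow an arbitrary deterministic $Y_0$, and write $d_n=|Y_n|+|b|$.

**Lemma 4:** There is $b_0>0$ such that, for $|b|\le b_0$, $d_0>0$, and $0<q<1$,

$$\mathbb E|Y_1|^{-q}\le C_q\,d_0^{-q}.\tag{10}$$

Furthermore:

(i) If $\lambda\ge0$, then for each $\kappa>1$ there are $N$ and $\delta>0$ such that $\mathbb P(|Y_N|>\kappa d_0)\ge1/4$ whenever $0<d_0\le\delta$.

(ii) If $\lambda>0$, there are $q\in(0,1/2)$, $N$, and $\delta>0$ such that $\mathbb E|Y_N|^{-q}\le d_0^{-q}/2$ whenever $0<d_0\le\delta$.

*Part (a).* A tear at frame $n$ forces $\sup_{[0,1]^2}\|DX_n\|>1/h$. By (3), $\mathbb P(T_h\le n)\le Cnh^q$. Take $\gamma<q$.

*Part (b).* Follow one adjacent pair, so that $d_n\ge h/s$ at all times. For small $h$, let $m=\lceil\log(\delta s/h)/\log\kappa\rceil$. By Lemma 4(i), from any state, $d_n$ exceeds $\delta$ within $mN$ frames with probability at least $4^{-m}$. At that moment $y=Y_n$ satisfies $|y|\ge\delta/2$.

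The next step gives $|Y_{n+1}|>1$ with probability bounded below independently of $h$. Indeed, $Y_{n+1}$ is conditionally Gaussian. If $|y|\ge3/\theta$, its mean has norm at least 2. If $\delta/2\le|y|\le3/\theta$, its total variance $\mathbb E|u(y)-u(0)|^2$ is bounded below, being continuous and positive. (If it vanished at some $y\neq0$, then by isotropy every vector of length $|y|$ would be a period of $u$, and $u$ would be constant.)

Repeating the attempt gives

$$\mathbb ET_h\le C(mN+1)4^m\le C'h^{-\log4/\log\kappa}\log(1/h).$$

Choose $\kappa$ with $\log4/\log\kappa<\gamma$, and apply Markov's inequality.

*Part (c).* Use Lemma 4(ii) when $d_0\le\delta$, and $N$ applications of (10) otherwise. This gives $\mathbb E|Y_N|^{-q}\le\frac12|Y_0|^{-q}+C$ for every $Y_0\ne0$. Iterating from $Y_0=v$, with (10) for the last incomplete block, we obtain

$$\mathbb E|Y_n|^{-q}\le C\big(1+2^{-n/N}|v|^{-q}\big).$$

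Markov's inequality gives the claim.

*Part (d).* At $s=s_*$, strict Jensen's inequality gives $\mathbb E|Me_1|^t>1$. By continuity, this persists for nearby $s<s_*$. The stationary sequence $Z_n=D\bar X_n(a)e_1$ obeys $Z_n=M_nZ_{n-1}+e_1/s$, where now $M_n=\theta I+Du_n(\bar X_{n-1}(a))$ is a copy of $M$ independent of the past. No constant solves this recursion, so $Z_0$ is not deterministic.

Run an independent copy $Z_0'$ of $Z_0$ through the same matrices. By isotropy,

$$\mathbb E|Z_n-Z_n'|^t=(\mathbb E|Me_1|^t)^n\,\mathbb E|Z_0-Z_0'|^t\to\infty.$$

Both $Z_n$ and $Z_n'$ have the law of $Z_0$. Hence $\mathbb E|Z_0|^t=\infty$. ∎

### 6.4 Proof of Theorem 3

*Part (a).* Jensen's inequality gives $\lambda<0$. By Theorem 1, it suffices to show that the motion can squeeze discs. We use a random version of the covering argument of Douady and Oesterlé [16]. Replacing $N$ by a multiple, assume $9\,\mathbb E(\|\Pi_N\|+|\det\Pi_N|)<1/2$.

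Let $F=\Phi_{0,N}(\cdot,0)$, and fix $x$ and $\delta\in(0,1]$. Let $\sigma_1\ge\sigma_2$ be the singular values of $DF(x)$, and put

$$\alpha_i=\sigma_i+\delta+\sup_{|y|\le\delta}\|DF(x+y)-DF(x)\|.$$

In the frame moving with the particle started at $x$, the map $F(x+\cdot)-F(x)$ has the law of $G_{0,N}(\cdot,0)$. Thus the law of $(\alpha_1,\alpha_2)$ does not depend on $x$. By Lemma 1, $\Lambda_{0,N}(1,0)\le\prod_{n\le N}(1+r_n)$ has all moments. Dominated convergence lets us fix $\delta$ with $9\,\mathbb E(\alpha_1+\alpha_1\alpha_2)\le1/2$.

For $r\le\delta$, the set $F(x+B_r)$ lies in a rectangle with half-sides $r\alpha_1$ and $r\alpha_2$. With $\ell=\min(1,\alpha_1)$, cover this rectangle by at most $(2\alpha_1/\ell+1)(2\alpha_2/\ell+1)$ squares of side $r\ell$. Each square lies in a disc of radius $r\ell\le\delta$. The sum of these radii is at most

$$3r\alpha_1(2\alpha_2/\ell+1)\le9r(\alpha_1+\alpha_1\alpha_2),$$

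which has mean at most $r/2$.

Cover $B_R$ by finitely many discs of radius $\delta$, and repeat this replacement every $N$ frames. Each cover is independent of the later flows, so the expected sum of radii is at least halved each time. The connected set $\Phi_{0,iN}(B_R,0)$ has diameter at most twice this sum. Its expected diameter therefore tends to zero, as required.

For the last assertion, note that

$$\det(\theta I+Du)=\theta^2+\theta\operatorname{div}u+\partial_1(u^1\partial_2u^2)-\partial_2(u^1\partial_1u^2).$$

The derivatives have mean zero by stationarity, so $\mathbb E\det M=\theta^2<1$.

*Part (b).* Let $A=1+2/\theta$. Choose a smooth 1-periodic function $\psi$ with range $[0,A]$, such that $|\psi'|\le4A/\delta$ and $\psi'$ vanishes outside a set of measure $\delta$ in each period. Compose two shears:

$$S(x)=\big(x_1+\psi(x_2+\psi(x_1)),\ x_2+\psi(x_1)\big).$$

Set $u(x)=\theta[S(x+\xi)-x-\xi]$, with $\xi$ uniform on $[0,1]^2$. This bounded flow satisfies 1)–3), and one step of (1) is

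$$x\mapsto\theta[S(x+\xi)-\xi]+(1-\theta)a.$$

Clearly $\det M=\theta^2$. The numbers $\xi_1$ and $\xi_2+\psi(\xi_1)$ are independent and uniform modulo 1. Hence, for small $\delta$,

$$\mathbb E\|M\|^t\le\theta^t\big(1+\delta(4A/\delta)^t\big)^2<1.$$

Call a closed interval $J\subset[0,1]\times\{0\}$ *$n$-good* if the curve $X_n(J)$ has width at least 1 and height at most 1. The whole segment is 0-good. Given an $n$-good $J$, shrink it until the width is exactly 1, and let $\xi$ be the shift of frame $n+1$.

Along the curve, $\psi(x_1+\xi_1)$ takes every value in $[0,A]$. So $y=x_2+\xi_2+\psi(x_1+\xi_1)$ has oscillation at least $A-1>2$. There are thus two subintervals with disjoint interiors on each of which $y$ has oscillation exactly 1. On each of them, $x_1+\psi(y)$ has oscillation at least $A-1$.

The image of either subinterval under $X_{n+1}$ has height $\theta$ and width at least $\theta(A-1)-(1-\theta)\ge1$. Both are therefore $(n+1)$-good, and one has length at most $|J|/2$. By induction, there is an $n$-good interval of length at most $2^{-n}$. ∎

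### 6.5 Proofs of the Lemmas

**Proof of Lemma 1:** By (9), the conditional mean of $\exp(1+U_n+\tilde r_n)$ given the past is at most $e^{r_{n-1}}$. Thus $\mathbb Ee^{r_n}\le e^\rho+e^{-1}\mathbb Ee^{r_{n-1}}$, and the first bound follows by induction.

For $j<n<j^+$ we have $r_n=\tilde r_n$. Hence the process equal to $e^{r_j}$ at time $j$ and to $\exp(\Sigma_{j,n}+\tilde r_n)$ at times $n>j$ is a supermartingale when stopped at $j^+$. It follows that $\mathbb E\exp\Sigma_{j,\min(n,j^+)}\le2e^\rho$. Let $n\to\infty$, and note that $\Sigma_{j,n}\ge n-j$. ∎

**Proof of Lemma 2:** Fix $\mu\in(\lambda,0)$, and choose $N$ with $\mathbb E\log\|\Pi_N\|<\mu N$. The variable $\log\Lambda_{0,N}(\rho,0)$ is at most $\Sigma_{0,\tau_N}$, which is integrable. By monotone convergence, there is a $\delta\in(0,\rho]$ such that the i.i.d. variables

$$\zeta_i=\log\Lambda_{(i-1)N,iN}(\delta,0)$$

have mean less than $\mu N$. Their partial sums tend to $-\infty$, so with positive probability they are all nonpositive.

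On this event, induction and the mean value theorem give, for every $i$,

$$\log\Lambda_{0,iN}(\delta,0)\le\zeta_1+\dots+\zeta_i,\qquad G_{0,iN}(B_\delta,0)\subset B_\delta.$$

The variables $\max_{0\le l\le N}\log\Lambda_{iN,iN+l}(\delta,0)$ are identically distributed and integrable, and hence are $o(i)$ almost surely. Thus $\limsup\frac1n\log\Lambda_{0,n}(\delta,0)\le\mu$ with positive probability.

Squeezing sends $B_\rho$ into $B_\delta$ at some fixed time with positive probability, independently of the later flows. Therefore the event

$$\mathcal A=\{\limsup_n\tfrac1n\log\Lambda_{0,n}(\rho,0)\le\mu\}$$

has positive probability. By the ergodic theorem for the i.i.d. cycles, almost surely there is an $i$ such that $\mathcal A$ occurs for the sequence restarted at $\tau_i$. Since

$$\Lambda_{0,n}(\rho,0)\le\Lambda_{0,\tau_i}(\rho,0)\,\Lambda_{\tau_i,n}(\rho,0),$$

it then occurs for the original sequence. Let $\mu\downarrow\lambda$. ∎

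**Proof of Lemma 3:** Put $c=1+|\mu|$. For every $\eta\le1$,

$$e^{-\mu(n-j)}\Lambda_{j,n}(r_j,\eta)\le e^{c\Sigma_{j,n}}.\tag{11}$$

Let $\xi_N(\eta)=\log\Lambda_{0,\tau_N}(\rho,\eta)-\mu\tau_N$. Lemma 2 and $\tau_N\ge N$ give $\limsup\xi_N(0)/N\le\lambda-\mu<0$ almost surely.

The variables $(c\Sigma_{0,\tau_N}-\xi_N(0))/N$ are nonnegative by (11), and $\Sigma_{0,\tau_N}$ is a sum of $N$ integrable i.i.d. terms. Fatou's lemma and the law of large numbers give $\mathbb E\xi_N(0)<0$ for some $N$. As $\eta\downarrow0$, $\xi_N(\eta)$ decreases to $\xi_N(0)$ by continuity and compactness. Hence $\mathbb E\xi_N(\eta)<0$ for some $\eta>0$. By Lemma 1, (11), and (F), there is a $q\in(0,1/c]$ with $p=\mathbb Ee^{q\xi_N(\eta)}<1$.

Group the cycles into independent blocks of $N$. Each block maps $B_\rho$ into itself for all $|v|\le\eta$. Apply the chain rule to the completed blocks and (11) to the current one. This gives

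$$\mathbb E\,\Xi_0^q\le\sum_{i\ge0}p^i\ \mathbb Ee^{qc\Sigma_{0,\tau_N}}<\infty.$$

For general $j$, (11) gives $\Xi_j\le\exp(c\Sigma_{j,j^+})\,\Xi_{j^+}$. The first factor is tame by Lemma 1, and the second has the law of $\Xi_0$. ∎

**Proof of Lemma 4:** Every nonzero Gaussian vector $\xi\in\mathbb R^2$, with any mean and covariance, satisfies

$$\mathbb E|\xi|^{-q}\le C_q(\mathbb E|\xi|^2)^{-q/2},\qquad0<q<1.\tag{12}$$

To see this, take a coordinate which carries at least half of the second moment. A real Gaussian variable with second moment 1 has a density on $[-\frac12,\frac12]$ bounded by an absolute constant, and (12) follows.

For $Y_0=y$,

$$\mathbb E|Y_1|^2=|\theta y+b|^2+\mathbb E|u(y)-u(0)|^2.$$

The last term is at least $c|y|^2$ on some disc $B_{r_*}$. Outside that disc, $|\theta y+b|\ge\theta|y|/2$ if $|b|\le b_0=\theta r_*/2$. In both cases $\mathbb E|Y_1|^2\ge c'd_0^2$, and (12) gives (10).

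Next consider the linear chain $Z_n=M_nZ_{n-1}+\hat b$, with $|Z_0|+|\hat b|=1$. The same argument gives $\mathbb E|Z_1|^{-q}\le C$. Let $Q=M_N\cdots M_3$. Given all the matrices except $M_2$, the vector $Z_N$ is Gaussian with total variance at least $\min(\beta_L,\beta_N)\|Q\|^2|Z_1|^2$. Hence

$$\mathbb E\big[\,|Z_N|^{-q}\mid M_3,\dots,M_N\big]\le C\|Q\|^{-q},\tag{13}$$

with $C$ independent of $N$, $Z_0$, and $\hat b$. Recall that $\log|Qe_1|$ is a random walk whose steps have mean $\lambda$ and finite positive variance.

If $\lambda\ge0$, fix any $q\in(0,1)$ and choose $\kappa'$ with $C(\kappa/\kappa')^q\le0.1$. The central limit theorem gives an $N$ with $\mathbb P(\|Q\|\ge\kappa')\ge0.4$. By (13), $\mathbb P(|Z_N|>\kappa)\ge0.36$.

If $\lambda>0$, then (F) and (12) give a $q<1/2$ with $\mathbb E|Me_1|^{-q}<1$. By (13), $\mathbb E|Z_N|^{-q}\le1/4$ for some $N$.

Suppose that (i) or (ii) fails, with these choices, along a sequence of initial data with $d_0\to0$. Pass to a subsequence on which $(Y_0,b)/d_0$ converges to some $(Z_0,\hat b)$. Since $g_n(0)=0$ and $Dg_n(0)=M_n$, we have $Y_N/d_0\to Z_N$ almost surely.

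In case (i), Fatou's lemma gives $\liminf\mathbb P(|Y_N|>\kappa d_0)\ge0.36$, a contradiction. In case (ii), iterating (10) with exponent $2q$ shows that $|Y_N/d_0|^{-q}$ is bounded in $L^2$. Its mean therefore converges to $\mathbb E|Z_N|^{-q}\le1/4$, again a contradiction. ∎
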